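\documentclass[11pt]{article}
\usepackage{times,fullpage,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\BE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\mathrm{Regret}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Contextual Reinforcement Learning without Completeness:\\ Lower Bounds and the Square-Root Cost of Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
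With few actions, a low Bellman rank makes Reinforcement Learning (RL) tractable as soon as the optimal value function lies in a known class. In contextual problems it is natural to ask for a low rank only within each context. Agarwal and Zhang (2022) showed that this weaker condition gives a sample complexity independent of the number of contexts when the class is also Bellman complete, and asked whether completeness can be dropped. We show that it cannot. We construct mixtures of $M$ MDPs, with the context observed, on which every learner needs $\Omega(\sqrt M)$ episodes to reach constant accuracy. The rank, the horizon, the dimension of a known action embedding and the log-size of the class are all polylogarithmic in $M$. The bound holds for product classes, for both $Q$-type and $V$-type rank, and for arbitrary roll-in policies. We also determine what contexts cost. With $A$ actions, rank $d$, $N$ value functions, a logarithmic horizon and large $M$, the minimax sample complexity is $\tilde\Theta(dA\sqrt{M\ln N}/\epsilon^2)$. It is attained by an elimination algorithm that pairs up episodes which happen to share a context.
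\end{abstract}

\section{Introduction}
\label{sec:intro}

In many applications of RL, each episode begins with a context, such as a user or a patient, which determines the dynamics and rewards that follow. A given context may never come back, so the learner has to generalize across contexts. The Bellman rank of \citet{jiang2017contextual} handles this poorly. A mixture of $M$ MDPs of rank $d$ can have rank $Md$, and the guarantee for their algorithm OLIVE then grows as $M^2$. Running one copy of OLIVE per context still costs a factor of $M$.

\citet{agarwal2022non} removed this dependence. They let the low-rank factorization vary arbitrarily with the context, and analyzed posterior sampling algorithms whose guarantees do not involve $M$. These algorithms also handle large action spaces, provided the Bellman errors have a linear embedding. There is a catch. OLIVE needs only realizability, meaning that the value class contains $Q_\star$, whereas these results also need completeness, meaning that the class is closed under Bellman backups. \citet{agarwal2022non} raise the problem of removing this assumption, first for mixtures and again in their conclusion. We study the following form of it:

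\begin{center}
\emph{Under realizability alone, how must the sample complexity grow with the number of contexts?}
\end{center}

The answer is $\sqrt M$. A low rank forces the error that a wrong value function makes under its own policy to show up under other policies too. It does not fix the \emph{sign} with which the error shows up, and this sign can change from one context to the next. Within one episode, a bias of random sign can look exactly like noise. The learner can tell the two apart only after seeing some context twice.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Needs completeness & Episodes\\ \hline
OLIVE on the mixture \citep{jiang2017contextual} & no & $M^2d^2A\ln N/\epsilon^2$\\ \hline
One copy of OLIVE per context & no & $Md^2A\ln N/\epsilon^2$\\ \hline
TS$^2$-D \citep{agarwal2022non} & yes & $dA\ln^2 N/\epsilon^2$\\ \hline
This paper, upper and lower bound & no & $dA\sqrt{M\ln N}/\epsilon^2$\\ \hline
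\end{tabular}
\caption{\small Learning a mixture of $M$ MDPs of Bellman rank $d$ with $A$ actions and $N$ value functions. Horizon and logarithmic factors are omitted. The last row is for large $M$ (Corollary~\ref{cor:minimax}).}
\label{tbl:rates}
\end{table}

\paragraph{Our Contributions.} Table~\ref{tbl:rates} places our results next to the earlier ones.
\begin{enumerate}[leftmargin=*]
\item We prove that completeness cannot be removed from the guarantees of \citet{agarwal2022non}, even if they are weakened to any polynomial. Every parameter in their bounds is polylogarithmic in $M$ on our instances, yet $\Omega(\sqrt M)$ episodes are needed (Theorem~\ref{thm:robust}). The Bellman errors of these instances have low rank before any expectation is taken, so changing the type of rank or the set of roll-in policies does not help.
\item We give a second lower bound that tracks the rank, the number of actions, the size of the class and the accuracy together (Theorem~\ref{thm:sharp}). It applies already to rank one and two actions.
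\item We give an algorithm whose sample complexity under realizability grows as $\sqrt M$ (Theorem~\ref{thm:upper}). For large $M$ it matches the second lower bound up to logarithmic factors.
\end{enumerate}
We do not optimize the dependence on the horizon, and our bounds need not match when $M$ is small. Appendix~\ref{sec:related} discusses earlier work and the ideas that we borrow from it.

\section{Setting}

We use the mixture model of \citet{agarwal2022non}. An episode starts with a context $x^1=c$ drawn uniformly from $[M]=\{1,\ldots,M\}$. At each step $h\in[H]$ the learner sees a state $x^h$, takes an action $a^h$, receives a reward $r^h\ge0$ and moves to $x^{h+1}$. Every state records its step and its context, so each context has its own MDP. The total reward of an episode is at most $1$. We write $\E_c$ for the average over contexts.

The learner is given a class $\cF$ of $N\ge2$ functions from state-action pairs to $[0,1]$. For $f\in\cF$, let $f(x)=\max_a f(x,a)$, with $f(x^{H+1})=0$, and let $\pi_f$ be the greedy policy under a fixed rule for ties. The backup and the Bellman error of $f$ are
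\[
\cT f(x,a)=\E[r^h+f(x^{h+1})\mid x^h=x,a^h=a],\qquad \BE(f;x,a)=f(x,a)-\cT f(x,a).
\]
The optimal value function $Q_\star$ is the unique function whose Bellman error vanishes everywhere. We call $\cF$ a \emph{product class} if its members may be combined freely across steps.

\begin{assumption}[Realizability]
\label{ass:real}
$Q_\star\in\cF$.
\end{assumption}

Completeness would further require that, at each step, $\cT f$ agree with some member of $\cF$ for every $f\in\cF$. We never assume this.

A learner plays $T$ episodes, choosing its actions by any randomized rule based on the whole past, and then outputs a policy $\pi$. With $V^\pi(c)$ the expected total reward of $\pi$ in context $c$, we measure the output by
\[
\regret(\pi)=\E_c\,[\,Q_\star(c)-V^\pi(c)\,].
\]

\section{Structural Conditions}

The next two assumptions are the finite dimensional cases of the conditions in \citet{agarwal2022non}. For $f,g\in\cF$, define the average Bellman error of $f$ under the roll-in policy $\pi_g$ in context $c$:
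\[
W^h_c(g,f)=\E_{x^h\sim\pi_g\mid c}\;\BE(f;x^h,\pi_f(x^h)).
\]

\begin{assumption}[Contextual Bellman rank]
\label{ass:rank}
For every $c\in[M]$ and $h\in[H]$, the matrix $W^h_c$ has rank at most $d_1$.
\end{assumption}

\begin{assumption}[Known linear embedding]
\label{ass:embed}
The learner knows a map $\phi$ with values in $\R^{d_2}$ such that $\BE(f;x,a)=\inner{w(f,x)}{\phi(x,a)}$ for all $f,x,a$ and some unknown map $w$.
\end{assumption}

With $A$ actions, indicator features give $d_2=A$. \citet{agarwal2022non} also treat an unknown $\phi$. Our lower bounds apply to that case too, since hiding $\phi$ cannot help the learner.

Assumption~\ref{ass:rank} concerns only greedy roll-ins and greedy actions, and one might hope that a stronger condition could stand in for completeness. We will rule this out for the following one.

\begin{definition}[Pointwise rank]
A problem has pointwise rank at most $d$ if, for every context and step, each of the families
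\[
\{(x,a)\mapsto\BE(f;x,a)\}_{f\in\cF}\qquad\text{and}\qquad\{x\mapsto\BE(f;x,\pi_f(x))\}_{f\in\cF}
\]
spans a space of dimension at most $d$ on the states that some policy can reach at that step in that context.
\end{definition}

Taking expectations, pointwise rank $d$ bounds both the $Q$-type and the $V$-type Bellman rank \citep{jin2021bellman} of every context by $d$, for any set of roll-in policies. In particular it implies Assumption~\ref{ass:rank} with $d_1=d$.

\section{The Elimination with Paired Episodes algorithm}
\label{sec:alg}

Algorithm~\ref{alg:main} follows the optimistic elimination scheme of OLIVE. Since $W^h_c(g,f)$ can cancel when averaged over contexts, it tests the average of the squares instead. For a set $I$ of rounds in which the functions $(f_i)_{i\in I}$ were selected, let
\begin{equation}
\label{eq:ell}
\ell_I(f)=\frac1{H|I|}\sum_{i\in I}\sum_{h=1}^H\E_c\,W^h_c(f_i,f)^2 .
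\end{equation}

\begin{algorithm}[t]
\caption{Elimination with Paired Episodes}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Class $\cF$, features $\phi$, rank bound $d_1$, accuracy $\epsilon$, confidence $\delta$.
\STATE Let $J$ be the least power of two with $J\ge 6HD/\epsilon$, where $D=2d_1\ln(1+4d_1J^2)$. Set $\cF_1=\cF$.
\FOR{$j=1,\ldots,J$}
\STATE Choose $f_j\in\argmax_{f\in\cF_j}\E_c f(c)$. If $\cF_j$ is empty, stop and return any policy.
\STATE Let $b_j$ be the largest power of two dividing $j$, and let $I_j=\{j-b_j+1,\ldots,j\}$.
\STATE Set $\alpha_j=\epsilon/(2Hb_j\log_2J)$ and $m_j=\lceil 40d_2^2\alpha_j^{-2}\ln(4NJ/\delta)\rceil$.
\STATE Collect $m_j$ pairs for $I_j$ and form the estimate $\hat\ell_j$ of $\ell_{I_j}$.
\STATE Set $\cF_{j+1}=\{f\in\cF_j:\hat\ell_j(f)\le\alpha_j\}$.
\ENDFOR
\RETURN $\pi_{f_j}$ for a uniformly random $j\in[J]$.
\end{algorithmic}
\end{algorithm}

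\paragraph{Pairs to estimate squared errors.} For a state $x$, let $\mu_x$ be a $G$-optimal design on the finitely many actions $\{\pi_f(x)\}_{f\in\cF}$, and let $\Sigma_x=\E_{a\sim\mu_x}\phi(x,a)\phi(x,a)^\top$. By the theorem of \citet{kiefer1960equivalence}, the feature $\phi(x,a)$ of each such action lies in the range of $\Sigma_x$ and satisfies $\phi(x,a)^\top\Sigma_x^\dagger\phi(x,a)\le d_2$.

To collect $m$ pairs for $I$, attach to the context of each episode an independent uniform tag from $[\lceil 4m/M\rceil]$. The tags only ensure that there are at least $4m$ tagged contexts. When a tagged context first appears, assign it a uniform $(i,h)\in I\times[H]$. On its first two appearances, follow $\pi_{f_i}$ for $h-1$ steps, draw $a^h\sim\mu_{x^h}$, and record for every $f$ the weighted temporal difference
\begin{equation}
\label{eq:Z}
Z(f)=\phi(x^h,\pi_f(x^h))^\top\Sigma_{x^h}^\dagger\phi(x^h,a^h)\cdot\big(f(x^h,a^h)-r^h-f(x^{h+1})\big).
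\end{equation}
Ignore later appearances. Stop once $m$ tagged contexts have appeared twice, and let $\hat\ell(f)$ be the average over them of the product of the two recorded values. For $m\le M$ this takes about $\sqrt{Mm}$ episodes.

\paragraph{Dyadic blocks of roll-in policies.} The analysis needs about $1/\epsilon$ rounds, because a policy may reveal something new in only an $\epsilon$ fraction of the contexts. Testing each roll-in policy separately would then give a rate of $\epsilon^{-3}$ in our analysis. However, collecting $m$ pairs costs the same for a mixture of policies as for a single one, since both episodes of a pair share the index $i$. We therefore test dyadic blocks of rounds, with an accuracy that improves with the length of the block. This brings the leading term down to $\epsilon^{-2}$.

\section{Main Results}
\label{sec:results}

In both lower bounds, the class and the features are common to the whole family of problems, and the learner may know the family.

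\begin{theorem}
\label{thm:robust}
Let $M\ge2$ and $n\in[M]$. There is a product class $\cF$ and a family of problems with $M$ contexts that satisfy Assumptions~\ref{ass:real}--\ref{ass:embed} and have pointwise rank at most $d_1$, where
\[
d_1,\;d_2,\;H=O(\log M),\qquad \ln N=O(n\log^2M),
\]
such that every learner that plays $T\le\sqrt{Mn}/3$ episodes has expected regret greater than $1/2$ on some problem in the family. The same holds with two actions and $H=O(\log^2M)$, for a class that is not a product.
\end{theorem}

Taking $n=1$ and $\log M$ a small multiple of $k$ settles the question of \citet{agarwal2022non}.

\begin{corollary}[Completeness cannot be dropped]
For all large $k$, there are problems satisfying Assumptions~\ref{ass:real}--\ref{ass:embed} with $d_1,d_2,H\le k$ and $\ln N\le k^2$ on which reaching expected regret $1/2$ takes $2^{\Omega(k)}$ episodes.
\end{corollary}

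Theorem~\ref{thm:robust} concerns constant accuracy. The next result gives the dependence on the other parameters. It works under Assumption~\ref{ass:rank} as stated, and claims neither a product class nor a small pointwise rank.

\begin{theorem}
\label{thm:sharp}
Let $d\ge1$, $A\ge2$, $n\in[M]$ and $\epsilon\in(0,1/8]$, and put $L=\lceil\log_2(12MA^4)\rceil$. There is a class of size $N=2^{nL}$ and a family of problems with $M$ contexts, $A$ actions and horizon $2L+1$ that satisfy Assumptions~\ref{ass:real}--\ref{ass:embed} with $d_1=d$ and $d_2=A$, such that every learner that plays
\[
T\le\min\Big\{M,\;\frac{dA\sqrt{Mn}}{5000\,L\,\epsilon^2}\Big\}
\]
episodes has expected regret greater than $\epsilon$ on some problem in the family.
\end{theorem}

Algorithm~\ref{alg:main} shows that the square root in these bounds is the right dependence.

\begin{theorem}
\label{thm:upper}
Let Assumptions~\ref{ass:real}--\ref{ass:embed} hold, let $\epsilon,\delta\in(0,1)$, and put $\Gamma=d_1^2d_2^2H^4\ln N/\epsilon^4$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies $\frac1J\sum_j\regret(\pi_{f_j})\le\epsilon$ and plays at most
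\[
\tilde O\big(\sqrt{M\Gamma}+\Gamma\big)=\tilde O\Big(\frac{d_1d_2H^2\sqrt{M\ln N}}{\epsilon^2}+\Gamma\Big)
\]
episodes. Here $\tilde O$ hides factors polylogarithmic in $d_1$, $H$, $1/\epsilon$ and $1/\delta$.
\end{theorem}

With $M=1$, Theorem~\ref{thm:upper} shows that each single MDP in the mixtures of Theorem~\ref{thm:robust}, for $n=1$, can be learned to constant accuracy in polylogarithmically many episodes. The hardness therefore comes from the mixing.

\begin{corollary}[Minimax rate for many contexts]
\label{cor:minimax}
Let $d,A,\epsilon,L$ be as in Theorem~\ref{thm:sharp}, and suppose that $N\ge2^L$ and $M\ge d^2A^2\ln N/\epsilon^4$. Consider all realizable problems with $M$ contexts, $A$ actions, horizon $2L+1$, contextual Bellman rank at most $d$ and at most $N$ value functions. Up to factors polylogarithmic in $M$, the least number of episodes that guarantees expected regret at most $\epsilon$ is
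\[
\frac{dA\sqrt{M\ln N}}{\epsilon^2}.
\]
\end{corollary}

\begin{proof}
For the lower bound, take $n=\lfloor(\log_2N)/L\rfloor$ in Theorem~\ref{thm:sharp}. Then $1\le n\le\ln N\le M$, and the second term of the minimum is the smaller one. For the upper bound, run Algorithm~\ref{alg:main} with accuracy and confidence both equal to $\epsilon/2$, and cut it off at the budget of Theorem~\ref{thm:upper}. The condition on $M$ gives $d,A,1/\epsilon\le M$, so $H=O(\log M)$. It also gives $\Gamma=O(H^4M)$, so $\Gamma=O(H^2\sqrt{M\Gamma})$.
\end{proof}

We prove Theorem~\ref{thm:robust} next. Theorems~\ref{thm:sharp} and~\ref{thm:upper} are proved in Appendices~\ref{sec:sharp} and~\ref{sec:upper}.

\section{Proof of Theorem~\ref{thm:robust}}
\label{sec:robust}

Each context has $K$ candidate value functions, and candidate $k$ claims that action $k$ earns a large reward. When a wrong action $a$ is played, candidate $a$ is refuted. If no other candidate erred at that point, the error matrix would contain a large identity matrix. We lower its rank by giving every other wrong candidate a small error, whose sign is fixed once for each context. The true candidate receives a perturbation of the same form, with a sign that is drawn afresh in every episode. These perturbations change the claims of the candidates, so another round is needed to honor them. The claims shrink geometrically from round to round, as in \citet{weisz2021exponential} and \citet{wang2021exponential}, until they are too small to observe.

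We use a standard family of nearly orthogonal vectors.

\begin{lemma}
\label{lem:code}
For all $K\ge2$ and $p\ge1$ there are unit vectors $e_1,\ldots,e_K\in\R^p$ with $|\inner{e_j}{e_k}|\le\sqrt{5\ln K/p}$ for $j\ne k$.
\end{lemma}
\begin{proof}
Draw the vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, each of the fewer than $K^2/2$ pairs fails with probability at most $2K^{-5/2}$.
\end{proof}

Let $R=\lceil\log_2(8M)\rceil$ and $H=2R+1$. Let $K$ be the least power of two with $K\ge16MR$, and let $p=\lceil720\ln K\rceil$. The vectors of Lemma~\ref{lem:code} then satisfy $|\inner{e_a}{e_k}|\le1/12$ for $a\neq k$. Put
\[
\rho(a,k)=\tfrac14+\tfrac34\inner{e_a}{e_k},\qquad\text{so that}\quad\rho(k,k)=1\quad\text{and}\quad\tfrac3{16}\le\rho(a,k)\le\tfrac5{16}\ \text{ for }a\ne k.
\]

\paragraph{The MDP of one context.} Its parameters are a label $\theta\in[K]$ and signs $s_{r,k}\in\{\pm1\}$ for $r\in[R]$ and $k\in[K]$. The action set is $[K]$. A state at step $2r-1$ is a vector $y\in[0,(3/8)^{r-1}]^K$ with $\max_ky_k\le3\min_ky_k$, and the first state is the all-ones vector. A state at step $2r$ is a pair $(a,\lambda)\in[K]\times[0,(3/8)^{r-1}]$.
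\begin{itemize}[leftmargin=*,itemsep=2pt]
\item At step $2r-1<H$, action $a$ in state $y$ pays nothing and leads to $(a,y_a)$.
\item At step $2r$ the action is ignored. A state $(\theta,\lambda)$ pays $\lambda$ and leads to the zero vector. A state $(a,\lambda)$ with $a\ne\theta$ pays nothing and leads to the vector
\begin{equation}
\label{eq:next}
y_k=\lambda\Big(\tfrac14+\tfrac34(1-\xi_k)\inner{e_a}{e_k}\Big),\qquad
\xi_k=\begin{cases}s_{r,a}s_{r,k}&\text{if }k\ne\theta,\\ \text{a fresh uniform sign}&\text{if }k=\theta.\end{cases}
\end{equation}
\item At step $H$ the action is ignored, and state $y$ pays a Bernoulli reward with mean $y_\theta$.
\end{itemize}
In \eqref{eq:next} we have $\xi_a=1$, so $y_a=\lambda/4$, and all other coordinates lie in $[\lambda/8,3\lambda/8]$. Hence $y$ is a valid state. An episode has at most one nonzero reward, so its total reward is at most $1$.

For $k\in[K]$, define a function that depends on neither $\theta$ nor $s$:
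\[
f_k(y,a)=y_a\rho(a,k)\ \text{ at odd steps }h<H,\qquad f_k((a,\lambda),\cdot)=\lambda\rho(a,k),\qquad f_k(y,\cdot)=y_k\ \text{ at step }H.
\]

\begin{lemma}
\label{lem:structure}
In this MDP, $Q_\star=f_\theta$. The product class generated by $f_1,\ldots,f_K$ has pointwise rank at most $2p+2$. It satisfies Assumption~\ref{ass:embed} with $d_2=p$ and features that depend on neither $\theta$ nor $s$.
\end{lemma}

\begin{proof}
For $a\ne k$ we have $y_a\rho(a,k)\le\frac{15}{16}y_k$. Hence $f_k(y)=y_k$, and at odd steps $h<H$ the greedy action of $f_k$ is $k$ unless $y=0$.

At these steps $\cT f_k=f_k$ by definition. At step $H$ the Bellman error of $f_k$ is $y_k-y_\theta$. For step $2r$, write $\bar s_k=s_{r,k}\ind{k\ne\theta}$. If $a\ne\theta$, then $\E\,\xi_k=\bar s_a\bar s_k$, and the backup is $\E\,y_k=\lambda\rho(a,k)-\frac34\lambda\bar s_a\bar s_k\inner{e_a}{e_k}$. If $a=\theta$, the backup is $\lambda$. Thus
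\begin{equation}
\label{eq:err}
\BE(f_k;(a,\lambda),\cdot)=\tfrac34\inner{\lambda\bar s_ae_a}{\bar s_ke_k}-\lambda\ind{a=\theta}\,(1-\rho(\theta,k)).
\end{equation}
All these errors vanish for $k=\theta$, so $Q_\star=f_\theta$.

By \eqref{eq:next}, every reachable state at step $2r+1$ lies in one subspace of $\R^K$ of dimension at most $2p+2$. It is spanned by the all-ones vector, the indicator of $\theta$, and the vectors $(e_{k,i})_k$ and $(\bar s_ke_{k,i})_k$ for $i\in[p]$. So at any odd step, the linear functions of $y$ span at most $2p+2$ dimensions on the reachable states.

Now take a member of the product class that equals $f_k$ at step $h$ and $f_{k'}$ at step $h+1$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item For odd $h<H$, its error is $\frac34\inner{y_ae_a}{e_k-e_{k'}}$. These functions of $(y,a)$ span at most $p$ dimensions, and we take $\phi(y,a)=y_ae_a$. At the greedy action the error is $y_k(1-\rho(k,k'))$, also when $y=0$. This is linear in $y$.
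\item For even $h$, its error is $\frac34\inner{\lambda e_a}{e_k-e_{k'}}$ plus the expression \eqref{eq:err} for $k'$. This is a linear function of $(\lambda e_a,\lambda\bar s_ae_a,\lambda\ind{a=\theta})\in\R^{2p+1}$.
\item For $h=H$, its error is $y_k-y_\theta$, which is linear in $y$.
\end{itemize}
In the last two cases the error does not depend on the action, so a constant feature suffices.
\end{proof}

\paragraph{The mixture.} Split $[M]$ into $n$ nonempty groups, each of size at most $2M/n$. Each group has one label, and each context has its own signs. For $\mathbf k\in[K]^n$, let $f_{\mathbf k}$ equal $f_{k_i}$ in the contexts of group $i$. Let $\cF$ be the product class generated by these functions, so that $\ln N=Hn\ln K$. By Lemma~\ref{lem:structure}, every choice of labels and signs gives a problem with the structure claimed in the theorem.

Draw all labels and signs independently and uniformly. Fix a group $G$ with label $\theta$, and let $\hat\theta$ be the first action of the learner's output policy in a uniformly random context of $G$.

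\begin{lemma}
\label{lem:guess}
If $T\le\sqrt{Mn}/3$, then $\PP(\hat\theta=\theta)\le1/4$.
\end{lemma}

\begin{proof}
Condition on the labels and signs outside $G$, and let $\PP_k$ be the law of the interaction when $\theta=k$. Define a reference law $\PP_0$ by changing the episodes with context in $G$ as follows. No reward is ever paid. Every state $(a,\lambda)$ moves to the vector in \eqref{eq:next}, with $\xi_a=1$ and with fresh uniform signs $\xi_j$ for all $j\ne a$. The law $\PP_0$ does not depend on $k$.

We couple $\PP_k$ and $\PP_0$ so that the two runs agree until one of three things happens:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a context of $G$ appears for the second time;
\item the run under $\PP_k$ pays a reward at step $H$ in a context of $G$;
\item the learner plays $k$ at an odd step $h<H$ in a context of $G$.
\end{enumerate}
To see that this is possible, consider a state $(a,\lambda)$ with $a\ne k$ at step $2r$ of the first episode in some context of $G$. The signs $(s_{r,j})_j$ of that context have not been used before, so under $\PP_k$ they are uniform and independent of the past. The products $s_{r,a}s_{r,j}$ for $j\notin\{a,k\}$, together with the fresh sign $\xi_k$, are therefore independent uniform signs, exactly as under $\PP_0$. All other transitions and rewards agree unless (ii) or (iii) occurs.

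Event (i) has probability at most $\binom T2|G|/M^2\le T^2/(Mn)\le1/9$. Event (ii) has probability at most $T(3/8)^R\le1/24$, since $T\le M/3$. Let $E_k$ be the event that (iii) occurs or $\hat\theta=k$. Then
\[
\PP_k(\hat\theta=k)\le\tfrac19+\tfrac1{24}+\PP_0(E_k).
\]
In any run at most $TR+1\le MR$ of the events $E_k$ occur, so the average of $\PP_0(E_k)$ over $k$ is at most $1/16$. Finally, $\frac19+\frac1{24}+\frac1{16}<\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The optimal value is $1$ in every context, and a first action $a\ne\theta$ has $Q_\star$-value $\rho(a,\theta)\le5/16$. Applying Lemma~\ref{lem:guess} to each group, the expected regret under the random choice of labels and signs is at least $\frac34\cdot\frac{11}{16}>\frac12$. Some fixed choice does at least as badly.

For two actions, replace each choice of $a\in[K]$ by $\log_2K$ deterministic steps without reward, in which the learner writes the bits of $a$. On these steps, define $f_k$ as the maximum of $y_a\rho(a,k)$ over all $a$ consistent with the bits written so far, including the current one. Use the class $\{f_{\mathbf k}:\mathbf k\in[K]^n\}$. Its members have no Bellman error on the new steps, and their errors on the other steps are unchanged. The new steps reveal nothing, so Lemma~\ref{lem:guess} applies as before. The horizon is $R(1+\log_2K)+1$.
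\end{proof}

\section{Conclusion and Discussion}

A low Bellman rank within each context does not by itself allow learning at a cost independent of the number of contexts. The backups in \eqref{eq:err} carry the hidden signs of every context. A small complete class would force these signs to have a short description, so that they could be predicted in contexts not yet seen. Without completeness they can be arbitrary, and the learner has to wait for repeated contexts.

Several questions remain. The term $\Gamma$ in Theorem~\ref{thm:upper} is not optimal for $M=1$, and we have not determined the rate between that case and the range of Corollary~\ref{cor:minimax}. We also do not know whether the factor $\epsilon^{-2}$ multiplying $\sqrt M$ is needed when the pointwise rank is small. Finally, our algorithm uses known features and uniform contexts, and we have not analyzed it without these.

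\appendix

\section{Related Work}
\label{sec:related}

\paragraph{Contextual MDPs.} The model goes back to \citet{hallak2015contextual}. Guarantees free of $M$ are known when the learner has a class containing the true \emph{model}; see \citet{foster2021statistical}, and \citet{levy2026towards} for recent rates with tabular components. These guarantees scale with the log-size of the model class, which is at least linear in $M$ for our families. For value classes the closest result is that of \citet{agarwal2022non}. The guarantees of \citet{jiang2017contextual} and \citet{du2021bilinear} need only realizability, but use one factorization for the whole problem. The same is true of the results without completeness in \citet{foster2023model} and \citet{liu2025improved}. We know of no earlier published bound under Assumptions~\ref{ass:real}--\ref{ass:embed} that is sublinear in $M$ and polynomial in the other parameters, and of no lower bound excluding a polynomial guarantee free of $M$.

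\paragraph{Lower bounds under linear realizability.} Nearly orthogonal vectors and geometrically shrinking values were used by \citet{weisz2021exponential} to prove exponential lower bounds when $Q_\star$ is linear. Our product form $y_a\rho(a,k)$ is adapted from their work and from \citet{wang2021exponential}. Each of their instances is a single hard MDP, whereas ours must be easy in each context. The additional ingredient is the transition \eqref{eq:next}, which makes the Bellman errors low rank while hiding them from a single episode.

\paragraph{Double sampling.} \citet{baird1995residual} observed that a squared Bellman error can be estimated from two independent transitions, and \citet[Section 11.6]{sutton2018reinforcement} show that it is not identifiable from observed features alone. Hidden random structure on states that do not repeat also underlies the offline lower bounds of \citet{foster2022offline} and \citet{jia2024offline}. Closest in spirit is the work of \citet{liu2026complexity}, who extend the latter construction to show that double policy samples are necessary for their offline guarantees under low Bellman rank. In these lower bounds the learner does not choose its data. Ours may run any policy.

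\paragraph{Collision statistics and elimination.} The use of coincidences and the resulting square root of the domain size come from uniformity testing \citep{goldreich2000testing,paninski2008coincidence}. The independent signs in Theorem~\ref{thm:sharp} follow Paninski's lower bound. \citet{foster2023model} and \citet{liu2025improved} estimate squared average Bellman errors from batches of episodes in one MDP. Our potential argument is in the style of \citet{du2021bilinear} and \citet{jin2021bellman}, applied to each context separately, and the blocks $I_j$ are those of \citet{fenwick1994new}.

\section{Proof of Theorem~\ref{thm:sharp}}
\label{sec:sharp}

Let $K=2^L$, $B=A-1$ and $\Delta=2\epsilon\le1/4$. Labels are strings in $\{0,1\}^L$. By Lemma~\ref{lem:code} there are unit vectors $e_k\in\R^d$, one per label, with $\inner{e_j}{e_k}^2\le4L/d$ for $j\ne k$.

\subsection{The construction}

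The MDP of one context has a label $\theta$ and signs $s_k$, one for each label $k$. Write $\bar s_k=s_k\ind{k\ne\theta}$. The actions are $0,\ldots,B$. At every step other than $L+1$, action $a$ writes the bit $\min\{a,1\}$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item In steps $1,\ldots,L$ the state is the string written so far, and there is no reward. The state at step $L+1$ is $(u,\tau)$, where $u$ is the complete string and $\tau\in[B]^K$ is drawn uniformly and afresh.
\item At step $L+1$, action $0$ pays $\frac12-\Delta+2\Delta\ind{u=\theta}$ and leads to the empty set. An action $a\ge1$ pays nothing and leads to a random set $Y\subseteq\{k:\tau_k=a\}$, which contains each such $k$ independently with probability
\[
\tfrac12-2\Delta\,s_u\bar s_k\inner{e_u}{e_k}.
\]
\item At step $L+1+j$, for $j\in[L]$, the state is a set of labels. The labels whose $j$th bit differs from the bit written are removed. The last step pays $1$ if $\theta$ remains after this removal, and there is no other reward.
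\end{itemize}
An episode has at most one nonzero reward. For each label $k$, define $f_k$ as follows. In the first $L$ steps it equals $\frac12+\Delta$ if the string after the action is a prefix of $k$, and $\frac12$ otherwise. At step $L+1$,
\[
f_k((u,\tau),0)=\tfrac12-\Delta+2\Delta\ind{u=k},\qquad f_k((u,\tau),a)=\tfrac12\ind{\tau_k=a}\quad\text{for }a\ge1.
\]
In the last $L$ steps it is the indicator that $k$ is in the set after the action.

\begin{lemma}
\label{lem:sharp-structure}
In this MDP $Q_\star=f_\theta$. Moreover $W^{L+1}(f_j,f_k)=2\Delta\inner{s_je_j}{\bar s_ke_k}$, and $W^h=0$ for all other $h$.
\end{lemma}

\begin{proof}
We have $f_k((u,\tau))=\frac12+\Delta\ind{u=k}$ and $f_k(Y)=\ind{k\in Y}$. Hence $f_k$ has no Bellman error outside steps $L+1$ and $2L+1$. The function $f_\theta$ has none at these two steps either, because $\bar s_\theta=0$.

At step $L+1$ the greedy action of $f_k$ is $0$ if $u=k$, with error $2\Delta\ind{k\ne\theta}$. If $u\ne k$ it is $\tau_k$, with error $2\Delta s_u\bar s_k\inner{e_u}{e_k}$. Both expressions equal $2\Delta\inner{s_ue_u}{\bar s_ke_k}$. The policy $\pi_{f_j}$ writes $u=j$ and then plays $0$. From then on it is at the empty set, where all errors vanish.
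\end{proof}

As in Section~\ref{sec:robust}, split the contexts into $n$ nonempty groups of size at most $2M/n$. Give each group a label and each context its own signs, and let $\cF=\{f_{\mathbf k}\}$, where $\mathbf k$ ranges over all assignments of labels to groups. Then $N=2^{nL}$, and Lemma~\ref{lem:sharp-structure} gives Assumptions~\ref{ass:real} and~\ref{ass:rank}. Indicator features give Assumption~\ref{ass:embed}.

\subsection{Information about one label}

Draw all labels and signs independently and uniformly. Fix a group $G$ with label $\theta$, and condition on the labels and signs outside $G$. Let $\hat\theta$ be the string that the output policy writes in its first $L$ steps in a uniformly random context of $G$. Since $Q_\star((u,\tau))=\frac12$ for $u\ne\theta$, the expected regret on $G$ is at least $\Delta\,\PP(\hat\theta\ne\theta)$. It therefore suffices to prove that $\PP(\hat\theta=\theta)<1/2$.

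We compare three laws of the interaction, each with uniform signs. The law $\PP_k$ is the true one when $\theta=k$. Under $\PP_0$ the group has no label: action $0$ at step $L+1$ always pays $\frac12-\Delta$, the last step pays nothing, and $\bar s_j=s_j$ for all $j$. The law $\PP'_k$ is the same as $\PP_0$ except that $\bar s_k=0$ in $G$.

Let $E_k$ be the event that $\hat\theta=k$, or that the learner writes $k$ in the first $L$ or the last $L$ steps of some episode in $G$. The laws $\PP_k$ and $\PP'_k$ agree until $k$ is written in this way, and at most $2T+1$ of these events occur in a run. Since $T\le M$ and $K\ge12M$,
\begin{equation}
\label{eq:hits}
\PP_k(\hat\theta=k)\le\PP_k(E_k)=\PP'_k(E_k),\qquad \frac1K\sum_k\PP_0(E_k)\le\frac{2T+1}K\le\frac14 .
\end{equation}

Let $c_t$ be the context of episode $t$. Say that episode $t$ \emph{probes} $k$ if $c_t\in G$ and its action at step $L+1$ is $\tau_k$. Let $X_{t,k}$ be the indicator of this event, and let $\nu_{t,k}=\sum_{t'<t}\ind{c_{t'}=c_t}X_{t',k}$. Put $\beta^2=256\epsilon^2L/d$.

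\begin{lemma}
\label{lem:kl}
For every label $k$, we have $\;2\big(\PP'_k(E_k)-\PP_0(E_k)\big)^2\le\beta^4\,\E_0\sum_{t\le T}X_{t,k}\,\nu_{t,k}^2$.
\end{lemma}

\begin{proof}
Let $s_{c,k}$ be the sign of label $k$ in context $c$. Consider the record consisting of the learner's random bits, all signs other than $(s_{c,k})_{c\in G}$, and the interaction up to the moment when $k$ is first written in $G$. If that moment never comes, the record also includes $\hat\theta$. The record determines whether $E_k$ occurs. By Pinsker's inequality it suffices to bound the KL divergence of its law under $\PP_0$ from its law under $\PP'_k$.

Before the stopping time we have $u\ne k$ in every episode in $G$. So the only observations whose conditional laws differ are the signs $\zeta_t=1-2\cdot\ind{k\in Y}$ of the episodes that probe $k$. Under $\PP'_k$ they are uniform. Under $\PP_0$, given the past and $s_{c_t,k}$, the mean of $\zeta_t$ is $\beta_ts_{c_t,k}$, where $\beta_t=4\Delta s_{c_t,u}\inner{e_u}{e_k}$. The number $\beta_t$ is determined by the record so far, and $|\beta_t|\le\min\{1,\beta\}$.

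Under $\PP_0$, the posterior mean $z$ of $s_{c,k}$ starts at $0$. It changes only when an episode in context $c$ probes $k$, and then Bayes' rule replaces it by $(z+\beta_t\zeta_t)/(1+z\beta_t\zeta_t)$. This has absolute value at most $|z|+|\beta_t|$. Indeed, if $z$ and $\beta_t\zeta_t$ have the same sign then the denominator is at least $1$, and otherwise the absolute value is at most $\max\{|z|,|\beta_t|\}$. Hence, given the record so far, the mean of $\zeta_t$ has absolute value at most $\beta^2\nu_{t,k}$.

A sign with mean $v$ has KL divergence at most $v^2$ from a uniform sign. The chain rule gives the claimed bound with the sum stopped, and the remaining terms are nonnegative.
\end{proof}

\begin{lemma}
\label{lem:overlap}
If $T\le M$, then $\frac1K\sum_k\E_0\sum_{t\le T}X_{t,k}\,\nu_{t,k}^2\le 8T^2/(B^2Mn)$.
\end{lemma}

\begin{proof}
Let $\tau^t$ be the vector $\tau$ of episode $t$. For $t'\ne t$, let
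\[
O_{t,t'}=\max_{a,a'\in[B]}\frac1K\big|\{k:\tau^t_k=a,\ \tau^{t'}_k=a'\}\big|.
\]
Each of these $B^2$ fractions has mean $B^{-2}$ and variance at most $B^{-2}/K$. The largest deviation is at most the root of the sum of squared deviations, so $\E\,O_{t,t'}\le B^{-2}+K^{-1/2}\le2B^{-2}$, using $K\ge B^4$. Also $O_{t,t'}$ is independent of the contexts.

Let $\nu_t=\sum_{t'<t}\ind{c_{t'}=c_t}$, so that $\nu_{t,k}\le\nu_t$. Whatever actions the learner takes,
\[
\frac1K\sum_kX_{t,k}\,\nu_{t,k}^2\le\nu_t\sum_{t'<t}\ind{c_{t'}=c_t}\frac1K\sum_kX_{t,k}X_{t',k}\le\ind{c_t\in G}\,\nu_t\sum_{t'<t}\ind{c_{t'}=c_t}\,O_{t,t'}.
\]
The right side has expectation at most $2B^{-2}\,\E[\ind{c_t\in G}\nu_t^2]$. Given $c_t$, the count $\nu_t$ is binomial with mean at most $T/M\le1$, so its second moment is at most $2T/M$. Also $\PP(c_t\in G)\le2/n$. Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
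Combine \eqref{eq:hits} with Lemmas~\ref{lem:kl} and~\ref{lem:overlap} and Jensen's inequality. Since $B\ge A/2$,
\[
\PP(\hat\theta=\theta)\le\frac14+\frac{2\beta^2T}{B\sqrt{Mn}}\le\frac14+\frac{1024\,\epsilon^2LT}{dA\sqrt{Mn}}<\frac12 .
\]
This holds for every group, so the expected regret exceeds $\Delta/2=\epsilon$ under the random choice of labels and signs. Some fixed choice does at least as badly.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

We first analyze the collection of $m$ pairs for a fixed set $I$. Let $M'=M\lceil4m/M\rceil$ be the number of tagged contexts, so that $4m\le M'\le M+4m$.

\begin{lemma}[Cost of pairs]
\label{lem:time}
For every integer $r\ge1$, the collection ends within $r\lceil12\sqrt{M'm}\,\rceil$ episodes with probability at least $1-2^{-r}$.
\end{lemma}

\begin{proof}
Let $v=\lceil\sqrt{M'm}\,\rceil$, and note that $2m\le\sqrt{M'm}\le M'/2$. While fewer than $v$ tagged contexts have appeared, each episode brings a new one with probability at least $1/2$. After that, until the collection ends, at least $v-m\ge v/2$ of them have appeared exactly once. Each episode then completes a pair with probability at least $v/(2M')$. So, given any past, the expected remaining time is at most $2v+2mM'/v\le6\sqrt{M'm}$. Apply Markov's inequality to $r$ successive periods.
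\end{proof}

\begin{lemma}[Accuracy of pairs]
\label{lem:conc}
For every $f\in\cF$ and $\alpha\in(0,1]$,
\[
\PP\big(|\hat\ell(f)-\ell_I(f)|>\alpha\big)\le2\exp\big(-m\alpha^2/(40d_2^2)\big).
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:embed}, the mean of $Z(f)$ given $x^h=x$ is
\[
\phi(x,\pi_f(x))^\top\Sigma_x^\dagger\Sigma_x\,w(f,x)=\BE(f;x,\pi_f(x)).
\]
The first factor in \eqref{eq:Z} has absolute value at most $d_2$ and conditional second moment at most $d_2$. The second factor has absolute value at most $2$. Given $(c,i,h)$, the two episodes of a pair are independent. Their product therefore has mean $W^h_c(f_i,f)^2$, absolute value at most $4d_2^2$, and second moment at most $16d_2^2$.

The stopping rule depends only on the sequence of tagged contexts. Given this sequence, the $m$ products are independent, and the law of each depends only on its context. By symmetry, the tagged contexts of the $m$ pairs form a uniformly random subset $S$ of size $m$. Fix $\eta\in\R$, and let $\gamma(c')$ be the moment generating function at $\eta$ of the product for the tagged context $c'$. Maclaurin's inequality for elementary symmetric means gives
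\[
\E\,e^{\eta m\hat\ell(f)}=\E\prod_{c'\in S}\gamma(c')\le\Big(\frac1{M'}\sum_{c'}\gamma(c')\Big)^m .
\]
The right side is the moment generating function of a sum of $m$ independent products with uniform contexts, each of mean $\ell_I(f)$. Bernstein's inequality is proved through this function, so it applies. It bounds the probability by $2\exp\big(-m\alpha^2/(32d_2^2+\frac{16}3d_2^2\alpha)\big)$.
\end{proof}

The next lemma is a form of the elliptical potential argument that needs no bound on the norms of the factors.

\begin{lemma}[Diagonal of a low-rank matrix]
\label{lem:potential}
Let $W\in[-2,2]^{J\times J}$ have rank at most $d_1$, and let $D=2d_1\ln(1+4d_1J^2)$. Then
\[
\sum_j|W_{jj}|\le3D+\Big(D\sum_{i<j}W_{ij}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Among the bases of the row space that consist of rows of $W$, choose one of largest volume. By Cramer's rule every row is a combination of these rows with coefficients in $[-1,1]$; this is the barycentric spanner of \citet{awerbuch2008online}. Padding with zeros if needed, we get $W_{ij}=\inner{\psi_i}{u_j}$ with $\psi_i\in[-1,1]^{d_1}$ and $u_j\in[-2,2]^{d_1}$.

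Put $\Lambda_j=(4d_1J)^{-1}\mathrm{Id}+\sum_{i<j}\psi_i\psi_i^\top$ and $q_j=\psi_j^\top\Lambda_j^{-1}\psi_j$. As in \citet{abbasi2011improved},
\[
\sum_j\min\{1,q_j\}\le2\sum_j\ln(1+q_j)=2\ln\frac{\det\Lambda_{J+1}}{\det\Lambda_1}\le D,
\]
where the last step bounds the determinant by means of the trace. At most $D$ indices have $q_j>1$, and they contribute at most $2D$. For the others,
\[
W_{jj}^2\le q_j\,u_j^\top\Lambda_ju_j\le q_j\Big(\frac1J+\sum_{i:\,i<j}W_{ij}^2\Big).
\]
By Cauchy--Schwarz they contribute at most $\big(D(1+\sum_{i<j}W_{ij}^2)\big)^{1/2}$. Since $D\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:conc} in each round, conditionally on the earlier rounds. With probability at least $1-\delta/2$, we have $|\hat\ell_j(f)-\ell_{I_j}(f)|\le\alpha_j$ for all $j$ and $f$. We work on this event.

Since $\ell_I(Q_\star)=0$ for every $I$, the function $Q_\star$ is never eliminated, and so $\E_cf_j(c)\ge\E_cQ_\star(c)$. The telescoping identity $f(c)-V^{\pi_f}(c)=\sum_hW^h_c(f,f)$ of \citet{jiang2017contextual} then gives
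\begin{equation}
\label{eq:opt}
\regret(\pi_{f_j})\le\sum_h\E_c\,W^h_c(f_j,f_j).
\end{equation}

For each $j'<j$, the function $f_j$ survived round $j'$, so $\ell_{I_{j'}}(f_j)\le2\alpha_{j'}$. By \eqref{eq:ell} this means
\[
\sum_{i\in I_{j'}}\sum_h\E_c\,W^h_c(f_i,f_j)^2\le\frac{\epsilon}{\log_2J}.
\]
The set $[j-1]$ is a disjoint union of at most $\log_2J$ blocks $I_{j'}$ with $j'<j$, one for each nonzero binary digit of $j-1$. Therefore
\begin{equation}
\label{eq:past}
\sum_{i:\,i<j}\sum_h\E_c\,W^h_c(f_i,f_j)^2\le\epsilon\qquad\text{for every }j\in[J].
\end{equation}
Now apply Lemma~\ref{lem:potential} to the matrix $(W^h_c(f_i,f_j))_{i,j}$ for each $c$ and $h$. Using \eqref{eq:opt}, Jensen's inequality and \eqref{eq:past},
\[
\frac1J\sum_j\regret(\pi_{f_j})\le\frac{3HD}J+\frac{\sqrt{HD\cdot J\epsilon}}J\le\frac\epsilon2+\frac\epsilon{\sqrt6}\le\epsilon .
\]

It remains to count episodes. Take $r=\lceil\log_2(2J/\delta)\rceil$ in Lemma~\ref{lem:time}. With probability at least $1-\delta/2$, every round $j$ takes $\tilde O(\sqrt{Mm_j}+m_j)$ episodes. At most $J/2^l$ rounds have $b_j=2^l$, so $\sum_jb_j\le J(1+\log_2J)$. Since $J=\tilde O(d_1H/\epsilon)$,
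\[
\sum_j\sqrt{m_j}=\tilde O\Big(\frac{d_2H\sqrt{\ln N}}\epsilon\sum_jb_j\Big)=\tilde O\big(\sqrt\Gamma\big),\qquad\sum_jm_j\le\Big(\sum_j\sqrt{m_j}\Big)^2=\tilde O(\Gamma).
\]
The total is $\tilde O(\sqrt{M\Gamma}+\Gamma)$.
\end{proof}

\end{document}
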